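\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\df}{def}

\begin{document}
\title{Typical sparse fooling-set matrices have almost full rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pourmoradnasseri and Theis conjectured that a random fooling-set zero-nonzero pattern of size~$n$, of any density~$p$, has minimum rank $\Omega(n)$ over every field. We prove the conjecture, and show that if $p\to0$, however slowly, then with high probability the minimum rank is $(1-o(1))n$. The field and the nonzero entries may both be chosen after the pattern has been drawn. Behind this are two results on general sparse $n\times n$ patterns.
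\begin{enumerate}[label=(\alph*),nosep]
\item If the entries of a pattern are independent, and each off-diagonal entry is nonzero with probability at most $p=o(1)$, then with high probability every matrix with that pattern has rank within $o(n)$ of the term rank.
\item If $d\to\infty$, $d=o(n)$ and $0\le\rho\le1$, then the matrices of rank at most $\rho n$ with at most~$d$ nonzeros in each row and column have, over all fields together, $(n/d)^{(\rho+o(1))nd}$ different patterns.
\end{enumerate}
The order of magnitude of the $o(n)$ term in the minimum rank remains open.
\end{abstract}

\section{Introduction}
A \textit{pattern} is a matrix with entries in $\{0,1\}$. The pattern $\sigma(M)$ of a matrix or vector~$M$ has its ones where $M$ is nonzero. An $n\times n$ pattern~$R$ is a \textit{fooling-set pattern} if $R_{i,i}=1$ for all~$i$ and $R_{i,j}R_{j,i}=0$ for all $i\ne j$. Such patterns certify lower bounds on communication complexity and on the size of extended formulations. Dietzfelbinger, Hromkovi\v{c} and Schnitger~\cite{DHS} limited their power by showing that a matrix with a fooling-set pattern has rank at least~$\sqrt n$, and carefully built examples come within a constant factor of that~\cite{FHLT}.

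Pourmoradnasseri and Theis~\cite{PT} asked where between $\sqrt n$ and~$n$ the minimum rank of a \textit{typical} fooling-set pattern lies. Let $R(n,p)$ be uniformly distributed on the fooling-set patterns of size~$n$ with exactly $\lceil p\binom n2\rceil$ off-diagonal ones. They obtained a linear lower bound when $p=O(1/n)$, when the field has bounded size, and when $p$ is constant, and they conjectured it for all fields and densities.

We show that for $p\to0$ the trivial upper bound~$n$ is asymptotically the truth. For a pattern~$P$, put
\[
\mr(P):=\min\{\rk M \mid M \text{ is a matrix over \textit{some} field and } \sigma(M)=P\}.
\]
Logarithms are natural, ``a.a.s.'' means ``with probability tending to~1 as $n\to\infty$'', and $C$, $C_1,\dots$ and all implied constants are absolute. For $0<p\le1/100$ we abbreviate
\[
\delta(p):=\frac{\log\log(1/p)}{\log(1/p)} .
\]

\begin{theorem}\label{thm:fool}
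Let $p=p(n)\in\left]0,1\right]$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $p\le1/100$, then a.a.s.\ $\mr(R(n,p))\ge n-Cn\sqrt{\delta(p)}$.
\item If $(\log n)^4/n\le p\le1/100$, then a.a.s.\ $\mr(R(n,p))\ge n-Cn\,\delta(p)$.
\item For all~$p$, a.a.s.\ $\mr(R(n,p))=\Omega(n)$. Moreover, $\mr(R(n,p))=(1-o(1))n$ holds a.a.s.\ if and only if $p\to0$.
\end{enumerate}
\end{theorem}

Part~(a) does not depend on the uniformity of the distribution. The \textit{term rank} $\tau(P)$ is the largest number of ones of~$P$ no two of which share a row or a column. It is the \textit{maximum} rank of a matrix with pattern~$P$. The next theorem says that once an arbitrary pattern has been thinned out at random, no choice of the nonzero entries produces much cancellation.

\begin{theorem}\label{thm:indep}
Let $0<p\le 1/100$.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $P$ be a random $n\times n$ pattern with independent entries, such that $\Pr[P_{i,j}=1]\le p$ whenever $i\ne j$. With probability at least $1-e^{-n}$,
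\[
\tau(P)-Cn\sqrt{\delta(p)}\ \le\ \mr(P)\ \le\ \tau(P).
\]
\item Let $p\ge(\log n)/n$. A.a.s., every symmetric matrix, over any field, whose off-diagonal nonzeros are exactly the edges of the random graph $G_{n,p}$ has rank at least $n-Cn\sqrt{\delta(p)}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:fool}(b) comes from an enumeration. Let $Z(n,d,r)$ be the number of $n\times n$ patterns~$P$ with $\mr(P)\le r$ and at most~$d$ ones in every row and column. Filling $r$ rows and leaving the others empty gives about $(n/d)^{rd}$ of them. For $r=\Omega(n)$ and $1\ll d\ll n$, this exponent turns out to be asymptotically exact.

\begin{theorem}\label{thm:count}
For integers $1\le d\le n/100$ and $0\le r\le n$,
\[
\log Z(n,d,r)=rd\log\frac nd+O\Bigl(nd\log\log\frac nd+n\sqrt d\,\log\frac nd\Bigr).
\]
\end{theorem}

The error terms in Theorem~\ref{thm:fool} are probably far from optimal. Having rank at most $n-k$ is a condition of codimension~$k^2$, and there are $O(pn^2+n)$ entries to choose. This suggests the following, which we cannot prove.

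\begin{conjecture}
For $1/n\le p\le 1$, a.a.s.\ $\mr(R(n,p))\ge n-O(n\sqrt p)$.
\end{conjecture}

The closest earlier results concern the \textit{minrank} of a graph, where the permitted off-diagonal entries may also vanish. Building on Golovnev, Regev and Weinstein~\cite{GRW}, Alon, Balla, Gishboliner, Mond and Mousset~\cite{ABGMM} proved a lower bound of order $n\log(1/p)/\log n$ for random graphs and digraphs with $p\ge1/n$, over all fields. This is linear, with a small constant, when $p\le n^{-\Omega(1)}$. For $p=n^{-o(1)}$ the minrank really is $o(n)$, so it cannot yield our bounds. The linear bounds for constant~$p$ in~\cite{PT}, and in Hall, Hogben, Martin and Shader~\cite{HHMS} for $G_{n,p}$, apply the zero-pattern theorem of R\'onyai, Babai and Ganapathy~\cite{RBG} to a factorization of the matrix. The constant obtained in that way tends to~0 with~$p$, whereas ours tends to~1. For bounded average degree, and values which do not depend on the random positions, asymptotic rank formulas are known~\cite{CEGHR,HMZ}. The preprint~\cite{CFP} states one for adversarial values and a fixed number of nonzeros per column.

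Like \cite{GRW,PT}, we start from the fact that a matrix is determined by a row basis and a column basis, the ``tee'' of~\cite{PT}. Over a large field one has to count the patterns that can arise outside of the tee. Doing this with Cramer's rule, as in~\cite{ABGMM}, costs on the order of $\log n$ bits for each nonzero in the tee, while the position of a nonzero is worth only $\log(1/p)$ bits. Our main idea is not to compute the missing entries at all. Since few of them are nonzero, they can be located by \textit{group testing}, from the zero-nonzero pattern of a few sums. These sums require only a few linear systems to be solved, and B\'ezout's theorem then charges $O(\log\log(1/p))$ bits for each nonzero, whatever the field.

Section~\ref{sec:tool} contains this counting tool. The three sections after it prove Theorems \ref{thm:indep}, \ref{thm:count} and~\ref{thm:fool}.

\section{Zero-nonzero patterns and linear systems}\label{sec:tool}
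We need three facts from complex algebraic geometry.
\begin{enumerate}[label=(F\arabic*),nosep]
\item The degrees of the irreducible components of an intersection of irreducible affine varieties sum to at most the product of the degrees of these varieties (B\'ezout's inequality~\cite{Heintz}).
\item A system of equations on $\CC^a\times\CC^b$, each of degree at most~1 in either set of variables, has at most $\binom{a+b}a$ isolated solutions. This is (F1) for hyperplanes and the Segre variety, whose degree is $\binom{a+b}a$.
\item On an irreducible affine variety~$\Gamma$ of dimension~$N$, the polynomials of degree at most~$k$ define a space of functions of dimension at most $\deg\Gamma\cdot\binom{N+k}N$ (Chardin~\cite{Chardin}).
\end{enumerate}
To treat all characteristics together, we use a variant of an argument of Nelson~\cite{Nelson}, proved in the appendix.

\begin{lemma}\label{lem:lattice}
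Let $g_1,\dots,g_k$ be integer vectors of Euclidean length at most $\beta\ge1$ which span a space of dimension at most~$D$. If none is an integer combination of its predecessors, then $k\le D(1+\log_2\beta)$.
\end{lemma}

Consider variables $x=(x_1,\dots,x_N)$, divided into groups of sizes $N_1,\dots,N_g$, and a system $A(x)y=b(x)$ of $u$ linear equations in $u$ unknowns~$y$. The entries of $A$ and~$b$ are polynomials of degree at most~1. The equations are divided into classes of sizes $u_1,\dots,u_g\ge0$, and class~$i$ involves no $x$-variable outside of group~$i$. Let $f=(f_1,\dots,f_h)$ be polynomials of degree at most~2 in $(x,y)$. We assume that all coefficients in $A$, $b$ and~$f$ are $0$ or~$\pm1$. A pattern is \textit{attained} if it equals $\sigma\bigl(f(\xi,A(\xi)^{-1}b(\xi))\bigr)$ for some field~$\FF$ and some $\xi\in\FF^N$ with $\det A(\xi)\ne0$.

\begin{lemma}\label{lem:key}
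The number of attained patterns is at most
\[
(N+u+h+2)^3\,\binom{N+2h}{N}\,\prod_{i=1}^g\binom{N_i+u_i}{N_i}.
\]
\end{lemma}
\begin{proof}
We may assume that $\Delta:=\det A\in\ZZ[x]$ is not zero. Let $\Gamma\subseteq\CC^{N+u}$ be the closure of the graph of $x\mapsto A(x)^{-1}b(x)$. It is irreducible of dimension~$N$. We first bound its degree.

Let $U_i\subseteq\CC^{N_i}\times\CC^u$ be the set of solutions of the equations in class~$i$ at which their $u_i\times u$ coefficient matrix has rank~$u_i$. This is an affine bundle over a nonempty open subset of $\CC^{N_i}$, so its closure~$V_i$ is irreducible of codimension~$u_i$. A generic affine subspace of dimension~$u_i$ meets $V_i$ in $\deg V_i$ points, all in~$U_i$. The subspace is given by $N_i+u-u_i$ independent linear equations. By elimination, we may assume that $u-u_i$ of them involve only~$y$, and these confine~$y$ to an affine space of dimension~$u_i$. Since $U_i$ is open in the solution set of class~$i$, our points are isolated solutions of a system as in~(F2) on $\CC^{N_i}\times\CC^{u_i}$. Hence $\deg V_i\le\binom{N_i+u_i}{N_i}$.

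The intersection of the cylinders over the~$V_i$ in $\CC^{N+u}$ agrees with~$\Gamma$ on the open set $\Delta\ne0$. So $\Gamma$ is one of its components, and (F1) gives $\deg\Gamma\le\prod_i\binom{N_i+u_i}{N_i}$.

We continue as in~\cite{RBG}. For $Y\subseteq[h]$ let
\[
g_Y:=\Delta^{2h}\prod_{j\in Y}f_j(x,A^{-1}b).
\]
By Cramer's rule, $g_Y\in\ZZ[x]$. By~(F3), the $g_Y$ span a space of dimension at most $D:=\deg\Gamma\cdot\binom{N+2h}N$. Put $t:=N+u+h+2$, and measure a polynomial by the sum of the absolute values of its coefficients. This norm is submultiplicative. Both $\Delta$ and the numerators in Cramer's rule have norm at most $u!(N+1)^u\le t^{2u}$, and each $f_j$ has at most $t^2$ monomials. Thus $g_Y$ has norm at most $t^{(4u+2)h}\le t^{t^2}$.

Identify patterns with subsets of $[h]$. If $Y'$ is attained at~$\xi$, over any field, then $g_Y(\xi)\ne0$ if and only if $Y\subseteq Y'$. List the attained patterns by nonincreasing size. Evaluating at~$\xi$ shows that $g_{Y'}$ is not an integer combination of the polynomials which precede it. By Lemma~\ref{lem:lattice}, the list has length at most $D(1+t^2\log_2t)\le Dt^3$.
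\end{proof}

We will often use that a set of size at most~$c$ has at most $(ec/a)^a$ subsets of size at most~$a$, for real $0<a\le c$. The \textit{weight} of a vector is its number of nonzero entries.

\section{Proof of Theorem~\ref{thm:indep}}
In this section $\ell:=\log(1/p)$ and $L:=\lceil\log_2(1/p)\rceil\le2\ell$. A position of a random pattern is \textit{rare} if it holds a~1 with probability at most~$p$. The first lemma shows that a standard random group-testing design (see~\cite{DH}) retains enough information about such a pattern, whatever the individual probabilities are.

\begin{lemma}\label{lem:pool}
Let $X$ be a random $I'\times J'$ pattern with independent entries, and let $w\ge1$ be an integer. Let $\mathcal F$ be a set of $I'\times J'$ patterns, each with row weights at most~$w$ and with at least~$q$ ones in rare positions. Suppose that for every 0/1-matrix~$T$ with row set~$J'$ and $2wL$ columns, the integer matrices $QT$, $Q\in\mathcal F$, have at most~$z$ different patterns. Then $\Pr[X\in\mathcal F]\le z\,(2p)^q$.
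\end{lemma}
\begin{proof}
We may assume that every $Q\in\mathcal F$ has positive probability. Choose $T$ at random as follows: split the columns into $L$ blocks of size~$2w$, and give each row a single~1 in each block, uniformly and independently. Writing $X_i$, $Q_i$ for rows, define a function of~$T$ by
\[
\kappa_i(Q):=\Pr\nolimits_X\bigl[X_i\text{ has weight at most $w$, and }\sigma(X_iT)=\sigma(Q_iT)\bigr]>0 .
\]
Fix a value of~$X_i$ of weight at most~$w$, and the rows of~$T$ indexed by its support. Then $X_iT$ vanishes on at least half of each block. For the two patterns to agree, each row of~$T$ indexed by $\supp Q_i\setminus\supp X_i$ has to avoid these zeros. The rows do so independently, each with probability at most $2^{-L}\le p$. Therefore
\[
\EE_T\,\kappa_i(Q)\le\prod_{j\in\supp Q_i}\bigl(\Pr[X_{i,j}=1]+p\Pr[X_{i,j}=0]\bigr).
\]
Every factor is at most~1, and at most $2p$ if $(i,j)$ is rare. For $\kappa(Q):=\prod_i\kappa_i(Q)$, two applications of Jensen's inequality give
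\[
\EE_T\frac1{\kappa(Q)}\ \ge\ \exp\Bigl(-\sum_i\EE_T\log\kappa_i(Q)\Bigr)\ \ge\ \prod_i\frac1{\EE_T\,\kappa_i(Q)}\ \ge\ (2p)^{-q}.
\]
For fixed~$T$, the value of $\sigma(QT)$ divides $\mathcal F$ into at most~$z$ classes. As the rows of~$X$ are independent, $\kappa(Q)$ is at least the probability that $X$ lies in the class of~$Q$. Hence $\sum_{Q\in\mathcal F}\Pr[X=Q]/\kappa(Q)\le z$. Now take the expectation over~$T$.
\end{proof}

Let $I,I'\subseteq[n]$ be disjoint sets of rows and $J,J'\subseteq[n]$ disjoint sets of columns, with $|I|=|J|$. We call $I'\times J'$ the \textit{corner}, and the rest of $(I\cup I')\times(J\cup J')$ the \textit{tee}. Given a pattern on the tee, a pattern on the corner is a \textit{completion} if the two together form the pattern of a matrix~$M$, over some field, such that $M_{I\times J}$ is invertible and $\rk M=|I|$.

\begin{lemma}\label{lem:tee}
Let $1\le w\le2n$ be an integer, and let $s\ge n$. Fix a pattern on the tee whose row weights~$w_i$ are at most~$w$ and satisfy
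\[
\sum_{i\in I}\sqrt{w_iw}+w|I'|\le s .
\]
Let $X$ be a random pattern on the corner with independent entries. The probability that $X$ is a completion with row weights at most~$w$ and at least~$q$ ones in rare positions is at most $\ell^{C_1s}e^{-q\ell/2}$.
\end{lemma}
\begin{proof}
Fix $T$ as in Lemma~\ref{lem:pool}. Since $2p\le e^{-\ell/2}$, it suffices to show that $\sigma(QT)$ takes at most $\ell^{O(s)}$ values on completions~$Q$.

Let $M$ witness that $Q$ is a completion. Extend the field, and multiply the columns in~$J'$ by distinct indeterminates. The result is still a witness, and now $\sigma(M_{I'\times J'}T)=\sigma(QT)$. The rank condition says that $M_{I'\times J'}=M_{I'\times J}M_{I\times J}^{-1}M_{I\times J'}$, so
\[
M_{I'\times J'}T=M_{I'\times J}Y,\qquad\text{where $Y$ solves}\quad M_{I\times J}Y=M_{I\times J'}T .
\]
Apply Lemma~\ref{lem:key} to this system and to the entries of $M_{I'\times J}Y$. The variables~$x$ are the nonzero entries in the tee, grouped by rows. A row in~$I$ has $2wL$ equations, and a row in~$I'$ has none. We have $N\le s$, $u\le4s^2L$ and $h=2wL|I'|\le2sL$. So the first two factors in Lemma~\ref{lem:key} are at most $\ell^{O(s)}$. Since $w_i\log(w/w_i)\le\sqrt{w_iw}$, the third factor is
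\[
\prod_{i\in I}\binom{w_i+2wL}{w_i}\le\prod_{i\in I}\Bigl(e(1+2L)\frac w{w_i}\Bigr)^{w_i}\le\bigl(e^2(1+2L)\bigr)^s .\qedhere
\]
\end{proof}

Next we show that a matrix whose rank is well below its term rank contains a tee with a heavy corner.

\begin{lemma}\label{lem:select}
Let $0<\eta<1$, and let $M$ be an $n\times n$ matrix with $\rk M<\tau(\sigma(M))-2\eta n$. There are $I,I',J,J'$ as above and an integer $1\le w\le2n$ such that the submatrix~$M'$ on $(I\cup I')\times(J\cup J')$ has the following properties.
\begin{enumerate}[label=(\arabic*),nosep]
\item $M_{I\times J}$ is invertible, and $\rk M'=|I|$.
\item The row weights $w_i$ of~$M'$ are at most~$w$, and $n+\sum_{i\in I}\sqrt{w_iw}\le5w|I'|/\eta$.
\item The corner contains at least $\eta w|I'|/2$ nonzeros which are off the diagonal of~$M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\rho(B)$ for the rank of a set~$B$ of columns, and choose $B$ to minimize $\rho(B)-(1-\eta)|B|$. Comparing $B$ with $[n]$ and with its own subsets, we get
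\begin{align}
\rho(B)+n-|B|&\le\rk M+\eta n,\label{eq:up}\\
|A|-\rho(B)+\rho(B\setminus A)&\ge\eta|A|\qquad\text{for all }A\subseteq B.\label{eq:down}
\end{align}
Let $b_i$ be the weight of row~$i$ of $M_{[n]\times B}$. By~\eqref{eq:down}, deleting a single column from~$B$ does not lower the rank, so no $b_i$ equals~1. Let $m$ be the number of rows with $b_i>0$. These rows and the columns outside of~$B$ cover all nonzeros of~$M$, so $\tau(\sigma(M))\le m+n-|B|$. With~\eqref{eq:up}, this gives $m-\rho(B)>\eta n$.

Choose a row basis of $M_{[n]\times B}$ greedily, in order of nondecreasing~$b_i$. For $w=2,4,8,\dots$, let $I_w$ consist of the accepted rows with $b_i\le w$, and $I'_w$ of the rejected rows with $w/2<b_i\le w$. On the columns in~$B$, the rows in~$I_w$ span those in~$I'_w$. We have $\sum_w|I'_w|=m-\rho(B)>\eta n$, whereas
\[
\sum_w\frac1w\Bigl(n+\sum_{i\in I_w}\sqrt{b_iw}\Bigr)\le n+\frac n{1-2^{-1/2}}<5n .
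\]
Hence some~$w$ satisfies $n+\sum_{i\in I_w}\sqrt{b_iw}\le5w|I'_w|/\eta$. Take $I:=I_w$ and $I':=I'_w$. As $I'$ is not empty, $w\le2n$. Property~(2) will hold for any $J,J'\subseteq B$.

Let the \textit{value} of a column in~$B$ be its number of off-diagonal nonzeros in the rows~$I'$. The total value is at least $\sum_{i\in I'}(b_i-1)\ge w|I'|/2$. The sets $A\subseteq B$ with $\rho(B\setminus A)=\rho(B)$ are the independent sets of the dual of the column matroid on~$B$, whose rank function is the left side of~\eqref{eq:down}. Run the greedy algorithm in this dual matroid, in order of nonincreasing value. It picks at least an $\eta$-fraction of every initial segment. By partial summation, the resulting set~$J'$ carries at least an $\eta$-fraction of the total value, which proves~(3). Finally, the columns in $B\setminus J'$ span those in~$B$, so there is $J\subseteq B\setminus J'$ with $M_{I\times J}$ invertible. This proves~(1).
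\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(a)]
The upper bound holds because a nonzero minor has a nonzero term. For the lower bound, let $\eta:=C_2\sqrt{\delta(p)}$ with $C_2$ large. We may assume $\eta<1$. If $\mr(P)<\tau(P)-2\eta n$, then Lemma~\ref{lem:select} applies to some matrix with pattern~$P$.

Fix $I,I',J,J',w$, and condition on the entries of~$P$ in the tee. Put $s:=6w|I'|/\eta$ and $q:=\eta w|I'|/2=\eta^2s/12$. If the tee is compatible with~(2), then it satisfies the hypotheses of Lemma~\ref{lem:tee}. All off-diagonal positions are rare, and $\eta^2\ell=C_2^2\log\ell$. So the probability that some matrix with pattern~$P$ has properties (1)--(3) is at most
\[
\exp\bigl((C_1-C_2^2/24)\,s\log\ell\bigr)\le e^{-5s}\le e^{-5n}.
\]
There are at most $9^n\cdot2n\le e^{4n}$ choices for $I,I',J,J',w$, and the union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}(b)]
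Let $k:=\lceil C_3n\sqrt{\delta(p)}\rceil$ with $C_3$ large, and $w:=\lceil10pn\rceil$. Since $\delta(p)\ge1/\log n$, we have $pk^2\ge C_3^2n$. By Chernoff's bound, a.a.s.\ all degrees are less than~$w$, and there are at least $q:=pk^2/2$ edges between any two disjoint $k$-sets. (The latter fails with probability at most $4^ne^{-pk^2/8}$.)

Suppose that the graph has these properties and is represented by a symmetric matrix~$M$ of rank at most $n-2k$. A row basis~$I$ is also a column basis, so $M_{I\times I}$ is invertible. Put $J:=I$, and choose disjoint $k$-sets $I',J'$ outside of~$I$. There are at most $8^n$ possibilities for these sets and the pattern of the diagonal. Once they are fixed, the tee depends only on the pairs of vertices which meet~$I$, so the entries of the corner are independent of it and of each other. By Lemma~\ref{lem:tee} with $s:=wn\le11pn^2$, the total probability is at most
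\[
8^n\exp\bigl((11C_1-C_3^2/4)\,pn^2\log\ell\bigr)=o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:count}}
In this section $\ell:=\log(n/d)$. We may assume that $\ell$ exceeds a large constant, since otherwise the theorem follows from $1\le Z(n,d,r)\le(en/d)^{nd}$.

To get the exact exponent, we have to recover almost all nonzeros of a dependent row, not just those in a corner. We do so for a batch of rows at a time. For a subspace $W\subseteq\FF^n$, let $v_j$ denote the image of the $j$-th unit vector in $\FF^n/W$. Thus $W$ is the space of linear relations among $v_1,\dots,v_n$.

\begin{lemma}\label{lem:batch}
Fix a partition of $[m]$ into at most $d\ell^5$ batches of size at most $n/d$, an $r'\times n$ pattern~$P_0$ with at most $nd$ ones, and a set $K\subseteq[m]\times[n]$. Consider, over all fields, the pairs of matrices $(B,X)$ with the following properties.
\begin{enumerate}[label=(\arabic*),nosep]
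\item $\sigma(B)=P_0$, and the rows of~$B$ are a basis of a space~$W$.
\item $X$ is an $m\times n$ matrix with rows in~$W$ and at most $nd$ nonzeros, and $K\subseteq\supp X$.
\item For each batch~$G$, the family of the~$v_j$, indexed by the $(i,j)\in\supp X\setminus K$ with $i\in G$, is linearly independent.
\end{enumerate}
Then $\sigma(X)$ takes at most $\ell^{O(nd)}$ values.
\end{lemma}
\begin{proof}
Call the positions in $\supp X\setminus K$ \textit{hidden}. Let $T_G$ be the set of columns which have a hidden position in a row of~$G$. By~(3), each of them has exactly one. Choose $D\subseteq[n]$ indexing a basis of $\FF^n/W$, and extend each $T_G$ by elements of~$D$ to a set~$D_G$ indexing a basis. Then $|D\setminus D_G|\le|T_G|$ and $\sum_G|T_G|\le nd$. So there are at most $2^n(e\ell^5)^{2nd}$ possibilities for $D$ and all the $T_G$ and~$D_G$. Fix one of them.

The columns of~$B$ outside of~$D_G$ form a square matrix~$B_G$. It is invertible, because no nonzero vector in~$W$ is supported in~$D_G$.

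Number the rows of~$G$ in binary, using $\lceil\log_2(n/d)\rceil\le2\ell$ digits. For each digit, let $H\subseteq G$ be the set of rows in whose number this digit is~1. Define row vectors $y_H$ and~$a_H$ by
\[
y_HB=\sum_{i\in H}X_i,\qquad (a_H)_j=\sum_{i\in H,\ (i,j)\in K}X_{i,j}.
\]
Then $y_HB-a_H$ is the sum of the hidden parts of the rows in~$H$. It vanishes outside of~$D_G$, and this is a linear system for~$y_H$ with matrix~$B_G$. Its entry in a column $j\in T_G$ is nonzero if and only if the hidden position of~$G$ in that column lies in a row of~$H$. Hence the pattern of these entries, for all batches and digits, determines $\sigma(X)$.

Apply Lemma~\ref{lem:key} to the union of all these systems. There is a single group of variables, consisting of the nonzero entries of~$B$ and the entries of~$X$ in~$K$. We have $N\le2nd$, $u\le2\ell^6nd$ and $h\le2\ell nd$, so the bound is $\ell^{O(nd)}$.
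\end{proof}

To achieve~(3), we use a form of the pinning technique which appears in~\cite{CEGHR}.

\begin{lemma}\label{lem:pin}
Let $V_1,\dots,V_n$ be subspaces of dimension at most~$d$ of a vector space, and let $t,b$ be positive integers with $tb<n$. There are a set $I_0\subseteq[n]$ of size at most $tb$, and a partition of $[n]$ into $\lceil n/b\rceil$ batches of size at most~$b$, with the following property. If $\bar V_i$ denotes the image of~$V_i$ modulo $\sum_{k\in I_0}V_k$, then the \textit{defects}
\[
\df(G):=\sum_{i\in G}\dim\bar V_i-\dim\sum_{i\in G}\bar V_i
\]
of the batches sum to at most $nd/t$.
\end{lemma}
\begin{proof}
Put the spaces in uniformly random order. For $0\le j<n$, let $\phi(j)$ be the expected increase in dimension when the space in a given place is added to the sum of those in $j$ other given places. By symmetry, this does not depend on the places. The function~$\phi$ is nonincreasing, with values in $[0,d]$. So some $a\in\{0,b,\dots,(t-1)b\}$ satisfies $\phi(a)-\phi(a+b)\le d/t$.

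Let $I_0$ consist of the first~$a$ indices in the order, and cut the order into consecutive batches of size~$b$, the last one possibly smaller. Batches inside~$I_0$ have defect~0. Any other batch, of size~$c$ say, has expected defect $\sum_{j=0}^{c-1}(\phi(a)-\phi(a+j))\le cd/t$. So the expected total is at most $nd/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For the lower bound, let $c:=\lfloor n/d\rfloor$. Take a $d\times d$ array of $c\times c$ permutation matrices, keep its first $r_0:=\min(r,cd)\ge r-d$ rows, and pad with zeros. This gives at least $(c/e)^{r_0d}$ patterns. As $d\ell\le n$, we obtain $\log Z(n,d,r)\ge rd\ell-3nd$.

For the upper bound, put
\[
\eps:=\max(1/\ell,\,1/\sqrt d),\qquad t:=\lceil\ell^2\rceil,\qquad b:=\lfloor n/(d\ell t)\rfloor .
\]
Since $\ell$ is large, $b\ge1$ and $\lceil n/b\rceil\le d\ell^4$. Let $M$ be a matrix of rank at most~$r$ over a field~$\FF$ whose rows and columns have weight at most~$d$. Let $W_0$ be its row space and $S_i$ the support of its row~$i$. We construct a short description of $\sigma(M)$.

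\smallskip\noindent\textit{Batches.}
Apply Lemma~\ref{lem:pin} to the images~$V_i$ of the coordinate subspaces $\FF^{S_i}$ in $\FF^n/W_0$, and let $W:=W_0+\sum_{i\in I_0}\FF^{S_i}$. Then $\bar V_i$ is the span of the $v_j$, $j\in S_i$, in $\FF^n/W$. The space~$W$ is spanned by vectors of weight at most~$d$, and its dimension is $r'\le r+tbd\le r+n/\ell$.

\smallskip\noindent\textit{A cheap basis.}
Call a vector \textit{light} if its weight is at most $\eps d$. Let $W_1$ be the span of the light vectors in~$W$, and let $r_1:=\dim W_1$. Choose a set~$\Pi$ of $r_1$ columns such that no nonzero vector in~$W_1$ vanishes on~$\Pi$. Choose a matrix~$B$ whose rows are a basis of~$W$, the first $r_1$ of them light, and the others of weight at most~$d$. What we save on the light rows of~$B$ will pay for the columns in~$\Pi$.

\smallskip\noindent\textit{Circuits.}
A \textit{circuit} is a minimal set of columns~$j$ for which the $v_j$ are linearly dependent. Every circuit is the support of a vector in~$W$, so a circuit disjoint from~$\Pi$ has more than $\eps d$ elements. For each~$i$, choose a maximal family of disjoint circuits in $S_i\setminus\Pi$. It has at most $1/\eps\le\ell$ members. For $k=1,\dots,\lfloor\ell\rfloor$, let $X^{(k)}$ be an $n\times n$ matrix whose row~$i$ is a vector in~$W$ with the $k$-th of these circuits as its support, or zero if there is no $k$-th circuit. Put $X^{(0)}:=M$.

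In each nonzero row of $X^{(k)}$, $k\ge1$, mark all nonzero positions but one, and call the remaining one \textit{exceptional}. In row~$i$ of $X^{(0)}$, mark the elements of $S_i\setminus\Pi$ which lie in none of the circuits chosen for~$i$. In row~$i$ of any of these matrices, the $v_j$ of the marked positions are linearly independent elements of~$\bar V_i$. Consequently, for fixed~$k$ and a batch~$G$, the space of relations among the $v_j$ of all marked positions in the rows~$G$ embeds into the kernel of $\bigoplus_{i\in G}\bar V_i\to\FF^n/W$. That kernel has dimension $\df(G)$. So we can make this family independent by unmarking at most $\df(G)$ positions, which we also call exceptional. The total number of exceptional positions is at most
\[
n/\eps+(\ell+1)nd/t\le3\eps nd .
\]

\smallskip\noindent\textit{The description.}
We record the following data.
\begin{itemize}[nosep]
\item The number~$r'$, the set~$\Pi$ and the batches: at most $(n+1)2^n(d\ell^4)^n\le\ell^{O(nd)}$ possibilities.
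\item The pattern of the columns of~$M$ in~$\Pi$: at most $(en/d)^{r_1d}$ possibilities.
\item The pattern of~$B$: at most $(en/(\eps d))^{\eps nd}(en/d)^{(r'-r_1)d}$ possibilities.
\item The exceptional positions of all the $X^{(k)}$: at most $\bigl(e(\ell+1)n/(3\eps d)\bigr)^{3\eps nd}$ possibilities.
\end{itemize}
The logarithm of the number of records is therefore at most $rd\ell+O(nd\log\ell+\eps nd\ell)$.

Fix a record. Stack the matrices $X^{(k)}$, $k\ge1$, each with its own copy of the batches. The stack has at most $nd$ nonzeros, because the circuits chosen for a row are disjoint. Lemma~\ref{lem:batch} applies to it, with $K$ the set of its exceptional positions. So there are at most $\ell^{O(nd)}$ possibilities for all the circuits. Given these, we know every unmarked nonzero position of~$M$, since it lies in a column of~$\Pi$, or in a circuit chosen for its row, or is exceptional. A second application of Lemma~\ref{lem:batch}, with $X=M$ and $K$ the set of these positions, leaves at most $\ell^{O(nd)}$ possibilities for $\sigma(M)$. As $\eps nd\ell\le nd+n\sqrt d\,\ell$, the theorem follows.
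\end{proof}

\section{Proof of Theorem~\ref{thm:fool}}
Let $m:=\lceil p\binom n2\rceil$ and $p':=m/\binom n2$. If $m=1$, the pattern is triangular and has minimum rank~$n$. So we assume $m\ge2$, which implies $p'\le2p$.

Choose a uniformly random tournament on $[n]$. Let $P$ have ones on the diagonal and, independently with probability~$p'$, in each position $(i,j)$ which is an arc of the tournament. All other entries are~0. The number of off-diagonal ones is binomial with most likely value~$m$, so it equals~$m$ with probability at least $n^{-2}$. Conditioned on that event, $P$ is distributed as $R(n,p)$. Hence a property which fails for~$P$ with probability $o(n^{-2})$ holds a.a.s.\ for $R(n,p)$.

\begin{proof}[Proof of Theorem~\ref{thm:fool}(a)]
By enlarging~$C$, we may assume $p\le1/200$. Given the tournament, the entries of~$P$ are independent, and $\tau(P)=n$. Apply Theorem~\ref{thm:indep}(a) with $2p$ in place of~$p$, and note that $\delta(2p)\le2\delta(p)$.
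\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fool}(b)]
Let $d:=\lceil(1+1/\log n)pn/2\rceil$ and $\ell:=\log(n/d)=\log(1/p)+O(1)$. The number of off-diagonal ones in a row or column of~$P$ is binomial with parameters $n-1$ and $p'/2$. By Chernoff's bound, it is at least~$d$ with probability at most $\exp(-\Omega(pn/\log^2n))\le\exp(-\Omega(\log^2n))$. So a.a.s.\ all rows and columns of $R(n,p)$ have weight at most~$d$.

We have $m=nd(1-O(1/\log n))$, and $\ell\le\log n\le\sqrt d$ for large~$n$. The pattern $R(n,p)$ is uniform on a set of size at least $(1/p')^m\ge\exp(nd\ell-O(nd))$. By Theorem~\ref{thm:count}, for integers $0\le k\le n$,
\[
\Pr\bigl[\mr(R(n,p))\le n-k\bigr]\le o(1)+\exp\bigl(-kd\ell+O(nd\log\ell)\bigr).
\]
This is $o(1)$ once $k\ge Cn\,\delta(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fool}(c)]
By~(a), there is a constant $p_0>0$ such that the minimum rank is a.a.s.\ at least $n/2$ for $p\le p_0$. For $p>p_0$ we argue as in \cite{HHMS,PT}. A matrix of rank at most~$r$ is the product of an $n\times r$ and an $r\times n$ matrix. By Lemma~\ref{lem:key} with $u=0$, such matrices have at most $n^{O(1)}\binom{2rn+2n^2}{2rn}$ patterns. If $r/n$ is below a small enough constant, this is at most $2^{p_0n^2/4}$ for large~$n$. But $R(n,p)$ is uniform on at least $2^{p_0\binom n2}$ patterns. This proves the linear bound.

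If $p\to0$, then (a) gives $(1-o(1))n$. Otherwise $p$ is bounded away from~0 along a subsequence, on which a.a.s.\ every row of $R=R(n,p)$ has at least $pn/3$ ones. We then use the familiar polynomial construction: the rational matrix with entries $M_{i,j}:=\prod_{k\colon R_{i,k}=0}(j-k)$ has pattern~$R$. Its rows are polynomials in~$j$ of degree at most $n-pn/3$, so $\rk M\le n-pn/3+1$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:lattice}}
Let $\Lambda_j$ be the lattice generated by $g_1,\dots,g_j$, and let $c_j$ be its covolume in its real span, with $c_0:=1$. Since $c_j^2$ is the Gram determinant of linearly independent integer vectors, $c_j\ge1$. In at most~$D$ steps the dimension grows, and then $c_j\le\beta c_{j-1}$. In every other step, $\Lambda_{j-1}$ has finite index at least~2 in~$\Lambda_j$, so $c_j\le c_{j-1}/2$. Hence there are at most $D\log_2\beta$ steps of the second kind.\qed
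\end{document}
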